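\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\N{{\mathbb N}}
\def\Z{{\mathbb Z}}
\def\cM{{\mathcal M}}
\def\cU{{\mathcal U}}
\def\cY{{\mathcal Y}}
\def\eps{\varepsilon}

\title{Error-free causal transmission of nonstationary random sources
over memoryless channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which two-sided random sources can be sent without error over a
discrete memoryless channel of capacity $C>0$ by a time-invariant code. The
source has values in a standard space and emits periodic sequences with
probability zero. No stationarity is assumed. Suppose that almost all ergodic
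components of its asymptotically mean stationary part have entropy rate below
$C$. Then there is a causal time-invariant encoder for which the receiver's
running estimate of each source digit is almost surely wrong only finitely
often. Memory and delay are unbounded. The condition is also necessary, even
for noncausal codes, unless $C$ is attained by pairwise non-confusable input
letters. The result follows from a coding theorem for individual sequences:
one causal code transmits every member of an invariant Borel set without
periodic sequences, provided all ergodic measures on the set have entropy rate
below $C$. For noiseless channels this is a causal form of Hochman's Borel
generator theorem.
\end{abstract}

\section{Introduction}

This paper asks which two-sided random sources can be sent over a noisy
memoryless channel, with no error at all, by a code that does not change in
time. We exclude periodic sequences, but we do not assume that the source is
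stationary in any sense. The criterion nevertheless comes from the ergodic
decomposition of asymptotically mean stationary (AMS) sources. Every source
has a largest AMS part, and the capacity has to be compared with the entropy
rates of the ergodic components of this part. The rest of the source costs no
capacity.

Gray and Davisson \cite{GD} brought the ergodic decomposition into coding
theory as a means of removing ergodicity assumptions. For the AMS sources of
Gray and Kieffer \cite{GK}, the decomposition was obtained by Gray and Saadat
\cite{GS} in the two-sided case and by Sch\"onhuth \cite{Sch} in general.
The latter proposed to use it to widen the scope of coding theorems. We do so
for the zero-error transmission theorem. Building on \cite{GO}, Gray, Ornstein
and Dobrushin \cite{GOD} showed that Bernoulli sources of entropy rate below
capacity can be sent without error by time-invariant codes. Kieffer \cite{Kie}
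extended this to stationary ergodic sources. These theorems allow certain
channels with memory, which ours does not. Their codes are built for a given
stationary source and may look into its future.

\begin{remark}
For a noiseless channel with $k$ letters, the question is whether there is a
generating partition with $k$ sets. Krieger \cite{Kri} treated ergodic systems
of finite entropy, and Kieffer and Rahe \cite{KR} showed how to choose one
partition for many ergodic measures. Krengel \cite{Kre} proved that two sets
suffice for nonsingular transformations without an absolutely continuous
invariant probability measure. Weiss \cite{Wei} asked for a version of this
with no exceptional null set. After partial results of Tserunyan \cite{Tse},
Hochman \cite{Hoc} answered the question. He proved that an aperiodic Borel
automorphism has a $k$-set generator if all of its invariant probability
measures have entropy below $\log k$, where $k\ge2$.
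\end{remark}

Our main theorem adds the following to these results.
\begin{enumerate}
\item The channel is noisy, and yet no null set of source sequences is
discarded. The only probability involved is that of the channel noise.
\item Both ends work in real time. The encoder sees only the past of the
source, and the receiver's estimates, computed from past outputs, converge to
the truth. Such behaviour is familiar from the iterated codes of Elias
\cite{Eli} and from anytime codes \cite{SM}, where the two ends share an
origin of time. Here they share none.
\item The entropy condition is necessary as well as sufficient, except for
channels whose capacity is attained by pairwise non-confusable letters.
\end{enumerate}

The proof does not use the generator theorems above, and so it also gives a
short proof of the stated form of Hochman's theorem. From \cite{Hoc} we take
the idea of sorting sequences according to whether their frequencies converge,
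and of handling the divergent ones by a crossing inequality. Synchronization
words are used as in \cite{GO,GOD}. The counting of trees in
appendix~\ref{app.tracks} adapts the sparsity argument of G\'acs in the form
given in \cite{DRS}.

Section~\ref{sec.results} states the results and a key lemma. After recalling
some ergodic theory in section~\ref{sec.prelim}, we prove the lemma in
section~\ref{sec.lemma}. Section~\ref{sec.prelim2} provides the tools for
causal coding, with two technical proofs deferred to the appendices. The
theorem on individual sequences is proved in section~\ref{sec.main} and the
theorem on sources in section~\ref{sec.sources}. Section~\ref{sec.discussion}
discusses the limits of the results.

\section{Basic Notations and Statement of Results}
\label{sec.results}

Every standard space is isomorphic to a Borel subset of $\{0,1\}^{\N}$. We
therefore take $A=\{0,1\}^{\N}$ as the source alphabet and call the
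coordinates of a letter its \emph{digits}. Let $\Omega=A^{\Z}$, let $T$ be the
left shift, and write $x_{\le t}$ for $(x_s)_{s\le t}$. The space $\Omega$ is
compact. Its clopen sets are the events that depend on finitely many digits,
and there are countably many of them. A set $X$ is \emph{invariant} if $TX=X$.
A \emph{source} is a probability measure on $\Omega$.

The stationary sources form a convex set $\cM$, which is compact and
metrizable in the weak topology. The \emph{entropy rate} $h(\mu)$ of
$\mu\in\cM$ is the supremum over $m$ of the entropy rate of the first $m$
digits. This is the Kolmogorov--Sinai entropy of $T$. Logarithms are to base
$2$.

A source $P$ is \emph{AMS} if $\frac1N\sum_{t=0}^{N-1}P(T^{-t}B)$ converges
for every Borel set $B$. The limit $\bar P\in\cM$ agrees with $P$ on invariant
sets. A two-sided source is AMS if and only if it is absolutely continuous
with respect to some member of $\cM$ \cite{GK}. For AMS $P$, almost all of the
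regular conditional probabilities $P_\omega$ given the invariant events are
ergodic and AMS, and their means $\bar P_\omega$ are the ergodic components of
$\bar P$ \cite{GS,Sch}. We call $h(\bar P_\omega)$ the entropy rate of the
component $P_\omega$.

An arbitrary source splits as
\begin{equation}\label{eq.split}
P=P_{\rm ams}+P_{\rm sing},
\end{equation}
where $P_{\rm ams}$ is absolutely continuous with respect to some member of
$\cM$ and $P_{\rm sing}$ is singular to all of them. To see this, choose
$\mu_i\in\cM$ along which the mass of the absolutely continuous part of $P$
approaches its supremum, and take the Lebesgue decomposition of $P$ with
respect to $\sum_{i\ge1}2^{-i}\mu_i$. The splitting is unique. We call
$P_{\rm ams}$ the \emph{AMS part} of $P$. Its components are those of its
normalization. If it vanishes, it has none.

Let $W$ be a discrete memoryless channel with finite input and output
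alphabets $\cU$ and $\cY$ and with capacity $C$. Given an input sequence $u$,
the outputs $y_t$ are independent with distributions $W(\cdot|u_t)$. Let
$\kappa$ be the largest number of input letters whose output distributions
have pairwise disjoint supports. We always have $\kappa\le2^C$. The inequality
is strict if $2^C$ is not an integer, and also if $C>0$ and all entries of $W$
are positive.

\begin{definition}
A \textbf{time-invariant code} consists of Borel maps $e:\Omega\to\cU$ and
$d:\cY^{\Z}\to A$. A sequence $x$ is sent as the input $u_t=e(T^tx)$. The code
\textbf{transmits} $x$ if, almost surely, $d(T^ty)=x_t$ for all $t$.

A \textbf{causal code} consists of such an encoder $e$ that depends only on
$x_{\le0}$, and of Borel maps $d_s:\cY^{\Z}\to A$, $s\ge0$, where $d_s$
depends only on $y_{\le s}$. It \textbf{transmits} $x$ if, almost surely,
\[
\lim_{s\to\infty}d_s(T^ty)=x_t\qquad\text{for all }t.
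\]
\end{definition}

Here $d_s(T^ty)$ is the estimate of $x_t$ after a delay $s$. Convergence means
that each digit is wrong for only finitely many $s$. For a finite alphabet,
the same then holds for each letter. Taking the digitwise upper limit of the
$d_s$ turns a causal code into a time-invariant code.

\begin{theorem}\label{t.main}
Let $C>0$, and let $X\subset\Omega$ be an invariant Borel set that contains no
periodic sequence.
\begin{enumerate}
\item[(a)] If $h(\mu)<C$ for every ergodic $\mu\in\cM$ with $\mu(X)=1$, then
there is one causal code that transmits \textbf{every} $x\in X$.
\item[(b)] If a time-invariant code transmits every $x\in X$, then
$h(\mu)\le C$ for every such $\mu$. If $\kappa<2^C$, then $h(\mu)<C$.
\end{enumerate}
\end{theorem}

In (a), the entropy rates need not be bounded away from $C$, and there may be
no such $\mu$ at all. The form of Hochman's theorem quoted above follows by
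taking a noiseless channel and letting $X$ be the set of trajectories of a
Borel automorphism.

\begin{theorem}\label{t.sources}
Let $\kappa<2^C$, and let $P$ be any source that gives measure zero to the
periodic sequences. The following are equivalent.
\begin{enumerate}
\item[(i)] Some time-invariant code transmits $P$-almost every sequence.
\item[(ii)] Some causal code transmits $P$-almost every sequence.
\item[(iii)] Almost every ergodic component of the AMS part of $P$ has entropy
rate less than $C$.
\end{enumerate}
The implication from (iii) to (ii) holds for every channel with $C>0$.
\end{theorem}

\begin{corollary}\label{c.universal}
Let $C>0$. There is one causal code that transmits almost every sequence of
every AMS source that satisfies (iii) and gives measure zero to the periodic
sequences. For each such source and each digit, the long-run average error
probability at a fixed delay $s$ tends to zero as $s\to\infty$.
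\end{corollary}

The main difficulty is that a sequence in $X$ can have the frequencies of a
measure $\mu$ of large entropy rate for which $\mu(X)=0$. The next lemma shows
that only the part of $\mu$ that lies on $X$ has to be paid for. Put
\[
h_X(\mu)=\mu(X)\,h\bigl(\mu(\cdot|X)\bigr),
\]
with $h_X(\mu)=0$ if $\mu(X)=0$. This is a Borel function of $\mu$. Let
$E_1,E_2,\dots$ list the clopen sets that prescribe the value of one digit of
$x_0$. The \emph{process generated} by finitely many sets records, at time
$t$, which of them contain $T^tx$.

\begin{lemma}\label{l.key}
Let $X$ be an invariant Borel set and $\eps>0$. For every $\mu\in\cM$ there
are clopen sets $D_{i,q}$, $i,q\ge1$, each a Borel function of $\mu$, such
that
\begin{enumerate}
\item[(a)] $X\cap E_i\subset\bigcup_qD_{i,q}\subset E_i$ for all $i$;
\item[(b)] under $\mu$, the process generated by any finitely many $D_{i,q}$
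has entropy rate at most $h_X(\mu)+\eps$.
\end{enumerate}
\end{lemma}

\section{Preliminaries}
\label{sec.prelim}

\subsection{Entropy rates}

We write $h(Z)$ for the entropy rate of a finite-valued stationary process
$Z$. It is affine in the law of $Z$, is at most $H(Z_0)$, is subadditive, and
does not increase under time-invariant coding. For jointly stationary
finite-valued processes, Pinsker's formula states that
\begin{equation}\label{eq.pinsker}
h(Z,Z')-h(Z')=\lim_{b\to\infty}
H\bigl(Z_0\,\big|\,Z_{-b},\dots,Z_{-1},\,Z'_{-b},\dots,Z'_b\bigr).
\end{equation}
See \cite{Gla} for these facts. By Jacobs' theorem \cite{Jac}, $h(\mu)$ is the
average of the entropy rates of the ergodic components of $\mu$. Almost all
components of $\mu(\cdot|X)$ give measure one to $X$. The hypothesis of
theorem~\ref{t.main}(a) therefore implies
\begin{equation}\label{eq.hX}
h_X(\mu)<C\qquad\text{for all }\mu\in\cM.
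\end{equation}

\subsection{Frequencies}

A causal encoder can only count in the past. We call $x$ \emph{convergent} if
\[
\mu_x(D)=\lim_{N\to\infty}\frac1N\sum_{t=-N}^{-1}\mathbf 1_D(T^tx)
\]
exists for every clopen $D$, and \emph{divergent} otherwise. By compactness
the limits define a measure $\mu_x\in\cM$, which need not be ergodic. Under
any stationary source, almost every $x$ is convergent and $\mu_x$ is its
ergodic component.

We will use Ivanov's inequality \cite{Iva,CE}. Let $0<\sigma<\sigma'$. A
\emph{downcrossing} is a passage from a value above $\sigma'$ to a value below
$\sigma$. For every bounded nonnegative stationary process $(z_t)$,
\begin{equation}\label{eq.ivanov}
\Pr\Bigl(\text{the averages }\tfrac1N\textstyle\sum_{t=1}^Nz_t
\text{ make at least $q$ downcrossings}\Bigr)\le(\sigma/\sigma')^q.
\end{equation}

\section{Proof of Lemma \ref{l.key}}
\label{sec.lemma}

We need outer regularity in a form that is measurable in $\mu$.

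\begin{lemma}\label{l.regular}
For every Borel set $F$ and $\delta>0$ there are clopen sets
$V_1\subset V_2\subset\cdots$, each a Borel function of $\mu\in\cM$, whose
union $V$ satisfies $F\subset V$ and $\mu(V\setminus F)<\delta$.
\end{lemma}

\begin{proof}
Consider the class of sets $F$ for which this holds for all $\delta$. It
contains the clopen sets. Let $F_1,F_2,\dots$ belong to it. For
$F=\bigcup_iF_i$, take sets $V^i_l$ for $F_i$ with tolerance $\delta2^{-i}$
and put $V_l=\bigcup_{i\le l}V^i_l$. For $F=\bigcap_iF_i$, let $I$ be least
with $\mu((F_1\cap\dots\cap F_I)\setminus F)<\delta/2$. This is a Borel
function of $\mu$. Take the $V^i_l$ with tolerance $\delta/(2I)$ and put
$V_l=\bigcap_{i\le I}V^i_l$. By the monotone class theorem, the class contains
all Borel sets.
\end{proof}

Fix numbers $\delta_{i,q}\in(0,\frac12)$, decreasing in $q$, whose binary
entropies sum to less than $\eps$. Apply lemma~\ref{l.regular} to
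$F_i=X\cap E_i$ with tolerance $\delta_{i,1}/2$, and intersect the resulting
sets with $E_i$. Choose successively the least indices $l_1<l_2<\cdots$ with
$\mu(V\setminus V_{l_q})<\delta_{i,q+1}/2$. Put
\[
D_{i,1}=V_{l_1},\qquad D_{i,q}=V_{l_q}\setminus V_{l_{q-1}}\quad(q\ge2).
\]
These sets are clopen and Borel in $\mu$, and they satisfy (a). Moreover,
\begin{equation}\label{eq.small}
\mu(D_{i,1}\triangle F_i)<\delta_{i,1},\qquad
\mu(D_{i,q})<\delta_{i,q}\quad(q\ge2).
\end{equation}

The process generated by finitely many $D_{i,q}$ is a function of two other
processes. The first is generated by finitely many $F_i$. It is constant off
$X$, so by affinity its entropy rate is at most $h_X(\mu)$. The second is
generated by finitely many of the sets in (\ref{eq.small}), so its entropy
rate is less than $\eps$. This proves (b).\qed

\section{Preliminaries II}
\label{sec.prelim2}

A sequence $(f_t(x))_{t\in\Z}$ is \emph{causal} if $f_t(x)=f(T^tx)$ for a
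Borel map $f$ that depends only on $x_{\le0}$. A quantity \emph{belongs to the
remote past} if it is causal and does not depend on $t$. An example is
$\mu_x$. Causal constructions may use such quantities as parameters. Whenever
we choose an object from a countable set, we take the first suitable one in a
fixed enumeration. All choices are then Borel.

\subsection{Clocks}

Let $x^{(m)}$ be the sequence formed by the first $m$ digits of the letters of
$x$. We say that $x$ has \emph{periodic past} if there is a $p\ge1$ such that,
for each $m$,
\begin{equation}\label{eq.perpast}
x^{(m)}_t=x^{(m)}_{t-p}\qquad\text{for all sufficiently negative }t.
\end{equation}
Otherwise $x$ has \emph{aperiodic past}. A \emph{clock} assigns to each $x$
with aperiodic past a set $S\subset\Z$, unbounded in both directions, whose
indicator sequence is causal and whose gaps are bounded uniformly in $x$. The
set $\Z$ is a clock. The following causal version of the marker lemma is
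proved in appendix~\ref{app.clock}.

\begin{lemma}\label{l.clock}
For every clock $S$ and integer $L\ge1$ there is a clock $S'\subset S$ whose
consecutive points are between $L$ and $2L-1$ steps of $S$ apart.
\end{lemma}

\subsection{Queues}

Suppose that in period $i\in\Z$ first $a_i$ bits join a queue, and then as
many bits as possible leave it, up to a maximum of $c_i$. There is no first
period, so we use the construction of Loynes \cite{Loy}.

\begin{lemma}\label{l.queue}
Assume that $\sum_{i=-N}^{-1}(a_i-c_i)\to-\infty$ as $N\to\infty$. Then
\[
Q_i=\max_{i'\le i}\sum_{i'\le l<i}(a_l-c_l)
\]
is finite, satisfies $Q_{i+1}=\max(0,Q_i+a_i-c_i)$, and vanishes for
arbitrarily negative $i$.
\end{lemma}

\begin{proof}
By the hypothesis the maximum is attained, say at $i'$. Then $Q_{i'}=0$, since
otherwise the sum could be increased by extending it to the left. The
recursion is immediate from the definition.
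\end{proof}

We run the queue by starting it empty at any period with $Q_i=0$. By the
recursion, two such runs agree from the later start on. This defines the
contents of the queue at all times, using only the past and no origin of time.

\subsection{Tracks}

Assume $C>0$. Then there is an output letter $y^\circ$ for which
$W(y^\circ|\cdot)$ is not constant. Let $0$ and $1$ denote input letters at
which it is smallest and largest, and put
\[
\xi_t=\frac{\mathbf 1\{y_t=y^\circ\}-W(y^\circ|0)}{W(y^\circ|1)-W(y^\circ|0)}.
\]
Given the input, the $\xi_t$ are independent and uniformly bounded. Their
means $\theta(u_t)$ lie in $[0,1]$, with $\theta(0)=0$ and $\theta(1)=1$.

The next lemma, proved in appendix~\ref{app.tracks}, turns the channel into
countably many noiseless \emph{tracks}. A track offers \emph{slots}, each of
which holds one bit.

\begin{lemma}\label{l.tracks}
Let $0<R<C$, let $r$ be a sufficiently large integer, and put $n=r^3$ and
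$g_k=2n3^k$. There are clocks $S,K_1,K_2,\dots$ with the following properties.
The gaps of $S$ lie in $[n,2n)$ and those of $K_k$ in $[2^{k-1}n,g_k]$. At a
time $t\in S$, the distance $\ell$ to the next point of $S$ is determined by
$x_{\le t}$.

Let track $0$ offer $\lceil R\ell\rceil$ slots at each $t\in S$, and let track
$k\ge1$ offer one slot at each $t\in K_k$. For every causal rule that fills
the slots with bits, there are a causal input sequence $u$ and a finite-valued
sequence $v$, both depending on $x$, such that:
\begin{enumerate}
\item[(a)] The symbol $v_t$ determines whether $t\in S$ and, if so, the bits
on track $0$ at time $t$. The word $v_t\dots v_{t+g_k}$ determines whether
$t\in K_k$ and, if so, the bit on track $k$ at time $t$.
\item[(b)] There are Borel estimates $\tilde v^s$ of $v_{\le s}$, computed
from $y_{\le s}$, such that for every $x$ and $t_0$, almost surely
$\tilde v^s_{\le t_0}=v_{\le t_0}$ for all sufficiently large $s$.
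\item[(c)] Any $r+1$ consecutive letters of $u$ include a $0$, and the word
$1^r$ begins at every point of $S$.
\end{enumerate}
\end{lemma}

Put $\rho_0=R$ and $\rho_k=1/g_k$ for $k\ge1$. In every interval of length
$N$, track $k$ offers at least $\rho_kN-O(1)$ slots.

Call a function $F(x)$ \emph{readable} on a set of sequences if there are
Borel maps $\psi_s$, $s\ge0$, with the following property. For each $x$ in the
set, $\psi_s(v_{\le s})$ is either $F(x)$ or the symbol ``?'', and it is
$F(x)$ for some $s$. In other words, a receiver who sees $v$ finds $F(x)$
after a finite time and knows that it has done so.

Suppose that a digit of $x_0$ is readable. At time $s$, let the actual
receiver output the first value other than ``?'' among
$\psi_{s'}(\tilde v^s_{\le s'})$, $0\le s'\le s$, or $0$ if there is none. By
lemma~\ref{l.tracks}(b), this output is almost surely correct for all large
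$s$.

\section{Proof of Theorem \ref{t.main}}
\label{sec.main}

\subsection{Sketch of the Proof Strategy}

We begin with (a). Since $X$ is invariant, it suffices to recover each digit
of $x_0$ for every $x\in X$. The encoder distinguishes three types of
sequences, and the type belongs to the remote past.

\paragraph{Step 1} If the past is periodic, a break of the period provides an
origin of time. All digits are then sent according to a fixed timetable.

\paragraph{Step 2} If the past is aperiodic and $x$ is convergent, we apply
lemma~\ref{l.key} to $\mu_x$. The visits to the sets $D_{i,q}$ are compressed
and sent through queues.

\paragraph{Step 3} If the past is aperiodic and $x$ is divergent, the
oscillation of a frequency gives each time a finite rank. Times of bounded
rank are sparse, and digits are served in order of rank.

\medskip
Fix positive rates $R_j<C$ that increase to $C$, and integers
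$2\le r_1<r_2<\cdots$ such that lemma~\ref{l.tracks} applies to $(R_j,r_j)$.
We also require $R_1r_1^3\ge\log(2r_1^3)$. We call the resulting tracks
\emph{system $j$}. Steps 2 and 3 use a system whose index belongs to the
remote past. In step 1, no two consecutive inputs will both be nonzero.

The receiver can tell from $y_{\le0}$ whether step 1 applies and, if not,
which system is in use. For $l\ge1$ let
\[
\Gamma_l=\limsup_{N\to\infty}\frac1N\sum_{t=-N}^{-1}
\xi_t\xi_{t-1}\cdots\xi_{t-l}.
\]
Apply the strong law of large numbers on each residue class modulo $l+1$. It
shows that, almost surely, $\Gamma_l$ is unchanged when every $\xi_t$ is
replaced by $\theta(u_t)$. Hence the least $l$ with $\Gamma_l=0$ is $1$ in
step 1. By lemma~\ref{l.tracks}(c), it is $r_j$ for system $j$.

In steps 2 and 3 it therefore suffices to show that the digits of $x_0$ are
readable on the set of those $x\in X$ that use a given system. In both steps
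the encoder has a \emph{label} that belongs to the remote past. In step 2 it
is the measure $\mu_x$, and in step 3 it comes from a countable set. Fix a
Borel injection of the disjoint union of these label sets into $\{0,1\}^{\N}$,
and fill all slots of track $2i-1$ with the $i$-th bit of the label. By
lemma~\ref{l.tracks}(a), $v_{\le0}$ determines the label. It thus determines
which step applies, as well as every choice that depends on the label.

\subsection{Step 1}

Let $x$ have periodic past, and let $p$ be least with (\ref{eq.perpast}). Let
$\tau_m\in\Z\cup\{\infty\}$ be the first time $t$ with
$x^{(m)}_t\ne x^{(m)}_{t-p}$. The \emph{origin at time $t$} is $\tau_m$ for
the least $m$ with $\tau_m\le t$, if there is such an $m$.

Fix pairwise disjoint infinite sets $J_0$ and $J_{m,i}$ ($m\ge1$, $i\in\Z$) of
positive integers with $\min J_{m,i}\ge i$. If the origin at time $t$ is
$\tau$, put
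\[
u_t=\begin{cases}
1&\text{if }t=\tau+2^a\text{ with }a\in J_0,\\
\text{digit $m$ of }x_{\tau+i}&\text{if }t=\tau+2^a\text{ with }a\in J_{m,i}.
\end{cases}
\]
In all other cases put $u_t=0$. This sequence is causal. When the origin
changes at time $t$, the new origin is $t$ itself, so $u_t=0$. It follows that
no two consecutive inputs are both nonzero.

If $x\in X$, then $x$ is not periodic, so some $\tau_m$ is finite. The origin
therefore takes a final value $\tau$. For $\tau'\in\Z$, consider the average
of $\xi_{\tau'+2^a}$ over those $a\in J_0$ with $\tau'+2^a\le s$. As
$s\to\infty$, it tends almost surely to $1$ if $\tau'=\tau$. If
$\tau'\ne\tau$, it tends to $0$, because $\tau'+2^a=\tau+2^{a'}$ has only
finitely many solutions.

At time $s$ the receiver takes the first $\tau'$, in a fixed enumeration of
$\Z$, whose average exceeds $\frac12$. Almost surely this is $\tau$ for all
large $s$. Rounding the corresponding average over $J_{m,-\tau'}$ then gives
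digit $m$ of $x_0$ for all large $s$.

\subsection{Step 2}

Let $x$ be convergent with aperiodic past, and put $\mu=\mu_x$. By
(\ref{eq.hX}) there is a least $j$ with $h_X(\mu)+1/j<R_j$. We use system $j$
and apply lemma~\ref{l.key} with $\eps=1/j$.

Arrange the sets $D_{i,q}$ in one sequence, and let $H_l$ be the entropy rate
under $\mu$ of the process generated by the first $l$ of them. The $H_l$
increase to a limit $H_\infty<\rho_0$. Choose $1\le l_0<l_1<\cdots$ with
$H_\infty-H_{l_{k-1}}<\rho_{2k}$ for $k\ge1$.

Let $Z^k$ be the process generated by the first $l_k$ sets, delayed by a
constant that makes it causal. Such a constant exists because the sets are
clopen. Let $Z^{-1}$ be constant. As $Z^{k-1}$ is a time-invariant coding of
$Z^k$, we have
\begin{equation}\label{eq.layers}
h(Z^k,Z^{k-1})-h(Z^{k-1})<\rho_{2k}\qquad(k\ge0).
\end{equation}
We send $Z^k$ on track $2k$. Fix $k$, and write $Z=Z^k$, $Z'=Z^{k-1}$ and
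$\rho=\rho_{2k}$.

\emph{Compression.} By (\ref{eq.pinsker}) and (\ref{eq.layers}), there are an
integer $b$ and a strictly positive rational conditional distribution $\pi$
such that
\[
f=-\log\pi\bigl(Z_0\,\big|\,Z_{-b},\dots,Z_{-1},Z'_{-b},\dots,Z'_b\bigr)
\qquad\text{satisfies}\qquad\int f\,d\mu<\rho.
\]
The function $f$ is nonnegative and depends on finitely many digits. Cut time
into \emph{blocks} that begin at the points of a clock $K_a$. Choose $a$ so
large that every block contains at least two slots of track $2k$ and
\begin{equation}\label{eq.margin}
\int f\,d\mu+\frac{2bl_k+2}{2^{a-1}}<\rho.
\end{equation}

Consider a block $I$. Use $\pi$ at all times of $I$ except the first $b$ and
the last $b$, and use the uniform distribution at those. This defines a
distribution for the word $Z|_I$, given $Z'|_I$. Its Shannon code is a prefix
code that depends only on $|I|$ and $Z'|_I$. The codeword of $Z|_I$ has length
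at most
\begin{equation}\label{eq.length}
\sum_{t\in I}f(T^tx)+2bl_k+1.
\end{equation}

\emph{Queueing.} At the start of each block, the codeword of the preceding
block joins a first-in first-out queue. The first slot of the block carries a
flag, which tells whether the queue was empty just before this arrival. The
other slots carry the bits that leave the queue, and zeros once it is empty.

The past averages of $f$ along $x$ converge to $\int f\,d\mu$, because
$\mu=\mu_x$. The last $N$ times contain at most $N/2^{a-1}+1$ blocks. By
(\ref{eq.margin}) and (\ref{eq.length}), arrivals minus available slots over
these blocks tend to $-\infty$. Lemma~\ref{l.queue}, with blocks as periods,
thus defines the queue causally. The queue is always finite, and it is empty
before arbitrarily early blocks.

Each block offers at least one slot to the queue, so every codeword leaves it
after a finite time. This needs no assumption on the future of $x$.

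\emph{Reading.} We show by induction on $k$ that $Z^k_{\le t}$ is readable for
every $t$. By lemma~\ref{l.tracks}(a), the receiver learns the blocks and the
contents of the track with bounded delay. Starting from a block flagged as
empty, it parses the codewords one after another. It knows each prefix code as
soon as it has read $Z^{k-1}$ on the relevant block. It recognizes the padding
because it knows how many codewords have arrived and how many it has parsed.
Flagged blocks occur arbitrarily early. So $Z^k_{\le t}$ is known once the
codeword of the block containing $t$ has been parsed.

Now let $x\in X$ and fix a digit of $x_0$. Let $E_i$ and $E_{i'}$ be the sets
that prescribe its two values. The receiver waits until it reads that $x$ lies
in some $D_{i,q}$ or in some $D_{i',q}$. By lemma~\ref{l.key}(a), this happens
after a finite time and gives the correct value. The digit is therefore
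readable.

\subsection{Step 3}

Let $x$ be divergent with aperiodic past. There are a clopen set $D$ and
rationals $0<\sigma<\sigma'$ such that the past frequency of $D$ has lower
limit below $\sigma$ and upper limit above $\sigma'$. After shifting $D$, we
may assume that it depends only on $x_{\le0}$. The label is the first such
triple $(D,\sigma,\sigma')$. We use system $1$.

For $t\in S$ with predecessor $t^-$ in $S$, let $z_t$ be the number of
$t'\in[t^-,t)$ with $T^{t'}x\in D$. Put $z_t=0$ for $t\notin S$. Since
$z_t<2n$, we can write $z_t$ in binary on track $0$. The receiver thus knows
$z$.

For every $t$, the averages $(z_t+z_{t-1}+\dots+z_{t-N+1})/N$ have the same
lower and upper limits as the past frequency of $D$. They therefore make
infinitely many downcrossings.

Digit $m$ is sent on track $2m$. Choose $q$ with
$(\sigma/\sigma')^q<\rho_{2m}$. The \emph{rank} of $t$ is the least $N$ by
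which these averages have made $q$ downcrossings. It is finite and causal.

For an interval $I$, apply (\ref{eq.ivanov}) to the periodic repetition of the
reversed word $z|_I$, with a uniformly random phase. This gives
\begin{equation}\label{eq.rank}
\#\{t\in I:\ t\text{ has rank at most }N\}\le(\sigma/\sigma')^q|I|+N.
\end{equation}

At time $t$, digit $m$ of $x_t$ joins a queue. Each slot of track $2m$ carries
the oldest waiting digit of lowest rank. To make this precise, consider only
the digits of rank at most $N$. By (\ref{eq.rank}), lemma~\ref{l.queue}
applies to them and defines their schedule. If $N'>N$, a time at which the
queue for $N'$ is empty is also one for $N$. Since lower ranks have priority,
the schedule for $N'$ extends that for $N$. We use the union of these
schedules and write $0$ in any slot that none of them uses. This rule is
causal.

The queue for $N$ is also empty at arbitrarily late times. Otherwise, from
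some time on, it would use every slot, which contradicts (\ref{eq.rank}).
Hence every digit is sent after a finite time. The schedule up to any time
depends only on $z$ and $K_{2m}$ up to that time, so the receiver can compute
it. Digit $m$ of $x_0$ is therefore readable. This completes the proof of (a).

\subsection{The converse}

Suppose that a time-invariant code transmits every $x\in X$. Let $x$ have an
ergodic law $\mu\in\cM$ with $\mu(X)=1$. The input and output processes $U$
and $Y$ are jointly stationary.

Two sequences with the same input have the same output law, so the encoding is
injective on $X$. It is thus a Borel isomorphism onto its image, and
$h(\mu)=h(U)$. Decoding and encoding again shows that $U$ is almost surely a
time-invariant function of $Y$. As the channel is memoryless,
$h(Y)=h(U,Y)=h(U)+H(Y_0|U_0)$. Hence
\[
h(\mu)=h(Y)-H(Y_0|U_0)\le H(Y_0)-H(Y_0|U_0)\le C.
\]

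Suppose that $h(\mu)=C$. Then both inequalities are equalities, and the first
one shows that the $Y_t$ are independent. Let $Y'=(Y_t)_{t\ne0}$. Since $Y'$
and $Y_0$ determine $U_0$,
\[
H(U_0|Y')=I(U_0;Y_0|Y')=H(Y_0)-H(Y_0|U_0)=C.
\]
Given $Y'$ and $U_0$, the output $Y_0$ still has distribution $W(\cdot|U_0)$.
Given $Y'$, it also determines $U_0$. So, almost surely, the input letters of
positive conditional probability given $Y'$ have pairwise disjoint output
supports. Therefore $C=H(U_0|Y')\le\log\kappa$. This proves (b).\qed

\section{Proof of Theorem \ref{t.sources}}
\label{sec.sources}

Let $G$ be the set of convergent $x$ for which $\mu_x$ is ergodic and
$h(\mu_x)<C$. It is invariant and Borel. An ergodic $\mu\in\cM$ has $\mu(G)=1$
if $h(\mu)<C$, and $\mu(G)=0$ otherwise. An AMS source agrees with its mean on
invariant sets, so (iii) is equivalent to $P_{\rm ams}(\Omega\setminus G)=0$.

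The other part of (\ref{eq.split}) is handled by a form of Rainwater's lemma
\cite{Rai}.

\begin{lemma}\label{l.null}
There is an invariant Borel set $F$ with $P_{\rm sing}(\Omega\setminus F)=0$
and $\mu(F)=0$ for all $\mu\in\cM$.
\end{lemma}

\begin{proof}
For continuous $f:\Omega\to[0,1]$ put
$\Phi(f,\mu)=\int(1-f)\,dP_{\rm sing}+\int f\,d\mu$. By singularity,
$\inf_f\Phi(f,\mu)=0$ for each $\mu\in\cM$. The function $\Phi$ is affine and
continuous in each variable, and $\cM$ is compact and convex. By the minimax
theorem \cite{Sio}, there are $f_i$ with $\Phi(f_i,\mu)<2^{-i}$ for all
$\mu\in\cM$. The set $\{\sum_if_i=\infty\}$ is null for every $\mu\in\cM$, and
its complement is null for $P_{\rm sing}$. Let $F$ be the union of its shifts.
\end{proof}

Assume (iii) and $C>0$. Remove the periodic sequences from $G\cup F$. The
resulting set has $P$-measure one and satisfies the hypothesis of
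theorem~\ref{t.main}(a). This gives (ii), and (ii) implies (i).

Assume (i) and $\kappa<2^C$. Let $X$ be the set of nonperiodic sequences that
the code transmits. The probability of correct decoding is an invariant Borel
function of $x$, so $X$ is invariant and Borel, and $P(X)=1$. If
$P_{\rm ams}\ne0$, the mean of its normalization gives measure one to $X$. So
do almost all ergodic components of that mean. Theorem~\ref{t.main}(b) now
gives (iii).\qed

\begin{proof}[Proof of corollary~\ref{c.universal}]
Apply theorem~\ref{t.main}(a) to the set $X$ of nonperiodic sequences in $G$.
Each source $P$ in question has $P(X)=\bar P(X)=1$. Let $\eps_s(x)$ be the
probability that the given digit of $x_0$ is estimated wrongly at delay $s$.
Then
\[
\lim_{N\to\infty}\frac1N\sum_{t=0}^{N-1}\int\eps_s(T^tx)\,dP(x)
=\int\eps_s\,d\bar P.
\]
The right side tends to zero as $s\to\infty$, because $\eps_s\to0$ on $X$.
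\end{proof}

\section{Discussion}
\label{sec.discussion}

In theorem~\ref{t.sources}, asymptotic mean stationarity is not a hypothesis
on the source. It identifies the part of the source that needs capacity. The
following example shows that this part cannot be inferred from limiting
frequencies.

\begin{example}
Let the $x_t$ be independent bits with
$P(x_t=1)=\frac12+\frac12(|t|+2)^{-1/2}$. Almost every sequence has the
frequencies of a fair coin. On the set of such sequences, every stationary
measure is a multiple of the fair coin measure. By Kakutani's criterion, $P$
is singular to the latter, so $P$ has no AMS part. It can therefore be sent
causally and without error over a binary symmetric channel with crossover
probability $0.49$. The fair coin cannot be sent over this channel by any
time-invariant code.
\end{example}

Unbounded memory and delay cannot be avoided in general. Suppose that all
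entries of $W$ are positive. Under an encoder with a finite window, two
sequences that differ in finitely many places have equivalent output laws.
Under a causal encoder, two sequences that first differ at time $0$ give
equivalent laws of $y_{\le s}$ for every $s$. Corollary~\ref{c.universal}
shows that, for the AMS sources it covers, a large fixed delay already makes
the average error small. We make no such claim for other sources.

Three matters are left open. When $\kappa=2^C$, a component of entropy rate
exactly $C$ can sometimes be transmitted, as the fair coin over the noiseless
binary channel shows. We have not determined when this can be done causally.
Periodic sequences must be mapped to periodic inputs, which imposes counting
conditions that we have not treated. Finally, it would be desirable to extend
theorem~\ref{t.main} to channels with memory such as those of
\cite{GOD,Kie}.

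\appendix

\section{Proof of Lemma \ref{l.clock}}
\label{app.clock}

Let the gaps of $S$ be at most $g$, and put $N=Lg$. Since $x$ has aperiodic
past, there is a least $m$ for which (\ref{eq.perpast}) fails for all
$p\le N$. This $m$ belongs to the remote past.

Consider the left-infinite sequences over $\{0,1\}^m$. Join two distinct
sequences by an edge if one arises from the other by deleting at most $N$
final letters. This is a Borel graph of bounded degree. A Borel graph of
degree at most $\Delta$ has a proper Borel colouring with $\Delta+1$ colours
\cite{KST}. Fix such a colouring for each $m$, and give the time $t$ the
colour of $x^{(m)}_{\le t}$. By the choice of $m$, distinct times at distance
at most $N$ have distinct pasts, and hence different colours.

Go through the colours in order. Select every point of $S$ of the current
colour that is at least $L$ steps of $S$ away from all points selected for
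earlier colours. Points of equal colour are more than $L$ steps apart. The
result is therefore a maximal subset of $S$ whose points are at least $L$
steps apart. Its consecutive points are between $L$ and $2L-1$ steps apart.

Let $J$ be $L$ times the number of colours. Whether a point is selected
depends only on the colours of the points within $J$ steps of it. Replace each
selected point by its $J$-th successor in $S$. This preserves the numbers of
steps between points and makes the set causal.\qed

\section{Proof of Lemma \ref{l.tracks}}
\label{app.tracks}

Below, $c$ denotes positive constants that depend only on $W$ and $R$. We take
$r\ge16$, so that $n\ge1000$.

\subsection{Frames}

Put $b=\lfloor r^{1/4}\rfloor$. A \emph{frame} is an input word of length
$\ell\in[n,2n)$ that begins with the preamble
\[
1^r\,0^r\,(1\,0^{r-1})^r.
\]
After the preamble, every $b$-th letter and the last letter are $0$. The
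remaining $(1-o(1))\ell$ positions hold a codeword that encodes
$\lceil R\ell\rceil+5$ bits, the \emph{content} of the frame. Since $R<C$, the
channel coding theorem \cite{Gal} provides such codes with maximal error
probability at most $e^{-cn}$, for large $r$. The input $u$ will be a
concatenation of frames, which gives (c).

Declare $t$ to be the start of a frame if
\[
\sum_{i=0}^{r-1}(1-\xi_{t+i})<\tfrac12\lfloor r/b\rfloor
\qquad\text{and}\qquad
\sum_{i=0}^{r-1}\xi_{t+(i+2)r}>\tfrac r2.
\]
There are three cases.
\begin{itemize}
\item If $t$ is a start, the two sums have means $0$ and $r$.
\item If $0<|t-t'|<r$ for a start $t'$, the second sum meets only zeros of the
preamble and has mean $0$.
\item Otherwise $[t,t+r)$ meets no initial run $1^r$. Any $b$ consecutive
inputs in it include a $0$, so the first sum has mean at least
$\lfloor r/b\rfloor$.
\end{itemize}
By Hoeffding's inequality, each decision is wrong with probability at most
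$2e^{-c\sqrt r}$.

Let $w_t$ be the content of the frame that starts at $t$, or a blank if there
is none. To estimate $w_t$, test $t$ for a start, locate the next declared
start in $[t+n,t+2n)$, and decode the codeword. The estimate $\hat w_t$
depends only on the outputs in $[t,t+3n)$. For large $r$ and every
concatenation of frames,
\begin{equation}\label{eq.inner}
\Pr(\hat w_t\ne w_t)\le2(n+1)e^{-c\sqrt r}+e^{-cn}\le n^{-38}.
\end{equation}

\subsection{Contents of the frames}

Apply lemma~\ref{l.clock} to the clock $\Z$ with $L=n$, and delay the result
by $2n$. This gives the clock $S$, whose next point is always known in time.
Frames start at the points of $S$.

Put $S_1=S$, obtain $S_{k+1}$ from $S_k$ by lemma~\ref{l.clock} with $L=2$,
and put $K_k=S_k\setminus S_{k+1}$. The gaps of $S_k$ lie in
$[2^{k-1}n,g_{k-1}]$. No two consecutive points of $S_k$ both lie in
$S_{k+1}$, so the gaps of $K_k$ lie in $[2^{k-1}n,g_k]$.

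Define $\gamma_0=3n$ and, for $k\ge1$,
\[
\alpha_k=2\gamma_{k-1},\qquad L_k=3\cdot2^kn^2\alpha_k,\qquad
\beta_k=4L_kg_k,\qquad\gamma_k=\gamma_{k-1}+\beta_k.
\]
Then $3\gamma_k\le147\cdot6^kn^3\gamma_{k-1}\le n^{k+3}\gamma_{k-1}$, and
induction gives
\begin{equation}\label{eq.gamma}
3\gamma_k\le n^{(k+2)^2}.
\end{equation}
Let $M_k\subset K_k$ be the clock given by lemma~\ref{l.clock} with $L=L_k$.

The content of the frame at $t\in S$ consists of the bits of track $0$, a bit
telling whether $t\in S_2$, and four more bits. If $t$ lies in no $K_k$, these
four bits are $0$. If $t\in K_k$, they are
\begin{enumerate}
\item a bit telling whether the predecessor of $t$ in $S_k$ lies in $S_{k+2}$;
\item a bit telling whether $t\in M_k$;
\item the bit of track $k$;
\item a \emph{check bit}.
\end{enumerate}

Let $v_t$ be $w_t$ without the check bit. The sequence $v$ is causal and is
defined without reference to the check bits. For large $r$, we can identify
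its possible values with distinct elements of $\mathbb F_2^{n^2}$.

For $p\in M_k$ and $0\le i<\alpha_k$, form the checksum
\[
\Pi_p(i)=\sum\bigl\{v_t:\ p-3L_kg_k\le t<p,\ \ t\equiv p+i \pmod{\alpha_k}\bigr\}.
\]
These checksums comprise $n^2\alpha_k$ bits. Repeat each bit $3\cdot2^k$ times
in succession. Use the resulting $L_k$ bits as the check bits at the first
$L_k$ points of $K_k$ from $p$ on. All other check bits are $0$. This defines
the causal input $u$.

To prove (a), we show that $v$ on $[t,t+g_{k-1}]$ determines whether
$t\in S_k$. For $k=1,2$, the symbol $v_t$ suffices. A point of $S_{k+2}$ must
lie in $S_{k+1}$. If $t\in S_{k+1}$, its successor in $S_k$ lies in $K_k$ and
carries the bit that tells whether $t\in S_{k+2}$. By induction, this
successor can be found from $v$ on $[t,t+2g_{k-1}]$. This proves the claim,
and (a) follows.

\subsection{Decoding}

Call a sequence $w$ \emph{legal} if the construction produces it from some
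$x$. A legal sequence determines its clocks $K_k$. We define its
\emph{$k$-trees at $t$}, which are finite sets of times. The only $0$-tree at
$t$ is $\{t\}$. For $k\ge1$, a $k$-tree at $t$ is either
\begin{enumerate}
\item[(T1)] the union of a $(k-1)$-tree at $t$ and a $(k-1)$-tree at some $t'$
with $\alpha_k\le|t'-t|\le\beta_k$; or
\item[(T2)] a set of $2^k$ points of $K_k\cap(t,t+\beta_k]$ in which
consecutive points are three steps of $K_k$ apart.
\end{enumerate}

By induction, a $k$-tree has $2^k$ points, these are at least $3n$ apart, and
they lie within $\gamma_k-3n$ of $t$. The maximal number $N_k$ of $k$-trees at
a given time satisfies
\[
N_k\le2\beta_kN_{k-1}^2+\beta_k\le3\gamma_kN_{k-1}^2.
\]
From (\ref{eq.gamma}) and $\sum_{i\ge1}(i+2)^22^{-i}=18$ we obtain
\begin{equation}\label{eq.count}
N_k\le n^{18\cdot2^k}.
\end{equation}

\begin{lemma}\label{l.tree}
Let $w$ and $w'$ be legal, with $v_t\ne v'_t$. For every $k$, they have a
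common $k$-tree at $t$ on which they differ at every point.
\end{lemma}

\begin{proof}
The case $k=0$ is clear. If $v_{t'}\ne v'_{t'}$ for some $t'$ with
$\alpha_k\le|t'-t|\le\beta_k$, induction gives a tree of type (T1). Assume
therefore that $v$ and $v'$ agree at all such $t'$.

The clock $M_k$ of $w$ has a point $p$ in $[t+\alpha_k,t+\alpha_k+2L_kg_k)$.
Since $\alpha_k\le L_kg_k$, the sequences $v$ and $v'$ agree on
$[p,p+L_kg_k]$. By (a), the first $L_k$ points of $K_k$ from $p$ on are the
same for $w$ and $w'$. As $v_p=v'_p$, the point $p$ also belongs to the clock
$M_k$ of $w'$.

The interval $[p-3L_kg_k,p)$ contains $t$ and lies within $\beta_k$ of $t$. In
this interval, $t$ is the only member of its residue class modulo $\alpha_k$
at which $v$ and $v'$ differ. So one of the checksums at $p$ differs. The
check bits then differ at $3\cdot2^k$ consecutive points of $K_k$, and every
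third of these points gives a tree of type (T2).
\end{proof}

Call a legal sequence $w'$ \emph{acceptable at $(t,k)$} if it differs from
$\hat w$ at fewer than half of the points of each of its own $k$-trees at $t$.
By lemma~\ref{l.tree}, all acceptable sequences have the same symbol $v'_t$.
Let $\hat v_{t,k}$ be this symbol, or a blank if no sequence is acceptable. It
is a function of finitely many outputs, all received by time $t+\gamma_k$.

The estimate $\hat v_{t,k}$ is correct whenever the true sequence $w$ is
acceptable. The errors of $\hat w$ at the points of a tree are independent,
because they depend on disjoint intervals of outputs. Thus (\ref{eq.inner})
and (\ref{eq.count}) give
\begin{equation}\label{eq.outer}
\Pr(\hat v_{t,k}\ne v_t)\le n^{18\cdot2^k}\,2^{2^k}\,n^{-19\cdot2^k}
\le2^{-2^k}.
\end{equation}

For $t\le s-\gamma_0$ put $\tilde v^s_t=\hat v_{t,k}$, where
$\gamma_k\le s-t<\gamma_{k+1}$. For the remaining $t\le s$, let
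$\tilde v^s_t$ be blank.

Fix $t_0$. If a pair $(t,k)$ with $t\le t_0$ is used for some $s\ge t_0$, then
$t>t_0-\gamma_{k+1}$. So there are at most $\gamma_{k+1}$ such pairs for each
$k$. By (\ref{eq.gamma}), $\sum_k\gamma_{k+1}2^{-2^k}<\infty$. By
(\ref{eq.outer}) and the Borel--Cantelli lemma, almost surely only finitely
many of these pairs give a wrong estimate. As $s\to\infty$, the least $k$ used
for any $t\le t_0$ tends to infinity. Hence
$\tilde v^s_{\le t_0}=v_{\le t_0}$ for all large $s$, which is (b).\qed

\begin{thebibliography}{99}\small

\bibitem{CE} P.~Collet and J.-P.~Eckmann. Oscillations of observables in
1-dimensional lattice systems. \emph{Math. Phys. Electron. J.} 3 (1997),
paper 3.

\bibitem{DRS} B.~Durand, A.~Romashchenko and A.~Shen. Fixed-point tile sets
and their applications. \emph{J. Comput. System Sci.} 78 (2012), 731--764.

\bibitem{Eli} P.~Elias. Error-free coding. \emph{IRE Trans. Inform. Theory} 4
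(1954), 29--37.

\bibitem{Gal} R.~G.~Gallager. \emph{Information Theory and Reliable
Communication}. Wiley, 1968.

\bibitem{Gla} E.~Glasner. \emph{Ergodic Theory via Joinings}. Amer. Math.
Soc., 2003.

\bibitem{GD} R.~M.~Gray and L.~D.~Davisson. The ergodic decomposition of
stationary discrete random processes. \emph{IEEE Trans. Inform. Theory} 20
(1974), 625--636.

\bibitem{GK} R.~M.~Gray and J.~C.~Kieffer. Asymptotically mean stationary
measures. \emph{Ann. Probab.} 8 (1980), 962--973.

\bibitem{GO} R.~M.~Gray and D.~S.~Ornstein. Sliding-block joint
source/noisy-channel coding theorems. \emph{IEEE Trans. Inform. Theory} 22
(1976), 682--690.

\bibitem{GOD} R.~M.~Gray, D.~S.~Ornstein and R.~L.~Dobrushin. Block
synchronization, sliding-block coding, invulnerable sources and zero error
codes for discrete noisy channels. \emph{Ann. Probab.} 8 (1980), 639--674.

\bibitem{GS} R.~M.~Gray and F.~Saadat. Block source coding theory for
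asymptotically mean stationary sources. \emph{IEEE Trans. Inform. Theory} 30
(1984), 54--68.

\bibitem{Hoc} M.~Hochman. Every Borel automorphism without finite invariant
measures admits a two-set generator. \emph{J. Eur. Math. Soc.} 21 (2019),
271--317.

\bibitem{Iva} V.~V.~Ivanov. Oscillations of averages in the ergodic theorem.
\emph{Dokl. Akad. Nauk} 347 (1996), 736--738.

\bibitem{Jac} K.~Jacobs. Ergodic decomposition of the Kolmogorov--Sinai
invariant. In F.~B.~Wright (ed.), \emph{Ergodic Theory}. Academic Press, 1963.

\bibitem{KST} A.~S.~Kechris, S.~Solecki and S.~Todorcevic. Borel chromatic
numbers. \emph{Adv. Math.} 141 (1999), 1--44.

\bibitem{Kie} J.~C.~Kieffer. Zero-error stationary coding over stationary
channels. \emph{Z. Wahrsch. Verw. Gebiete} 56 (1981), 113--126.

\bibitem{KR} J.~C.~Kieffer and M.~Rahe. Selecting universal partitions in
ergodic theory. \emph{Ann. Probab.} 9 (1981), 705--709.

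\bibitem{Kre} U.~Krengel. Transformations without finite invariant measure
have finite strong generators. In \emph{Contributions to Ergodic Theory and
Probability}, Lecture Notes in Math. 160. Springer, 1970, 133--157.

\bibitem{Kri} W.~Krieger. On entropy and generators of measure-preserving
transformations. \emph{Trans. Amer. Math. Soc.} 149 (1970), 453--464.

\bibitem{Loy} R.~M.~Loynes. The stability of a queue with non-independent
inter-arrival and service times. \emph{Proc. Cambridge Philos. Soc.} 58
(1962), 497--520.

\bibitem{Rai} J.~Rainwater. A note on the preceding paper. \emph{Duke Math.
J.} 36 (1969), 799--800.

\bibitem{SM} A.~Sahai and S.~Mitter. The necessity and sufficiency of anytime
capacity for stabilization of a linear system over a noisy communication link,
part I. \emph{IEEE Trans. Inform. Theory} 52 (2006), 3369--3395.

\bibitem{Sch} A.~Sch\"onhuth. The ergodic decomposition of asymptotically mean
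stationary random sources. arXiv:0804.2487, 2008.

\bibitem{Sio} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.} 8
(1958), 171--176.

\bibitem{Tse} A.~Tserunyan. Finite generators for countable group actions in
the Borel and Baire category settings. \emph{Adv. Math.} 269 (2015), 585--646.

\bibitem{Wei} B.~Weiss. Countable generators in dynamics: universal minimal
models. \emph{Contemp. Math.} 94 (1989), 321--326.

\end{thebibliography}

\end{document}
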